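\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\gro}{\textnormal{\textsc{gro}}}
\newcommand{\regret}{\textnormal{\textsc{regret}}}
\newcommand{\price}{\textnormal{\textsc{price}}}

\title{\bf Generic E-Processes for Exact Tests of Convex Hypotheses that allow for Unknown Adaptive Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
We construct e-processes for $k$ i.i.d.\ data streams that are valid under every rule, known or unknown, for choosing which stream to sample next and when to stop. The recipe is to bet as if the streams were chosen at random with fixed probabilities, and then to minimize over these probabilities. This reduces a convex null hypothesis of any dimension to a submodel with $k-1$ parameters. We then ask how much expected log-evidence is lost against the growth-rate optimal e-variable for a known, fixed design. Under a Lipschitz and a curvature condition, the loss of our e-process converges to an explicit constant of at most $(k-1)/2$, and no valid procedure does better. In the worst case over all convex nulls, the loss at sample size $N$ is $O(\log\log N)$ for two streams, but of exact order $k\log(N/k)$ for $k\ge 8$. The recipe also gives an exact, sequential Prentice--Pyke theorem: likelihood-based tests and confidence sequences for logistic regression remain valid under adaptive case-control sampling, whatever the distribution of the covariates.

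\section{Introduction}
We study tests for several data streams whose type-I error guarantee does not depend on how the streams were sampled. Our starting point is the $k$-sample e-variable of \citet{TLG}. Suppose that stream $g$ has density $q_g$ under the alternative, and that a block of data contains a fraction $w_g$ of outcomes from that stream. They multiply, over the block, the factors
\begin{equation}\label{eq:tlg}
\frac{q_g(y)}{w_1q_1(y)+\dots+w_kq_k(y)} .
\end{equation}
They prove that the product is an e-variable for the null that all streams have the same distribution, and that it is growth-rate optimal (GRO) if the underlying model is convex.

The design appears in the denominator of (\ref{eq:tlg}). The composition of a block may therefore not react to the outcomes in it, and data in unfinished blocks go unused. Is there a single statistic that is valid under \emph{every} sampling rule, and yet nearly as good as the GRO e-variable of \emph{each} fixed design? We address this question for general convex nulls. These include all hypotheses $d(P_1,P_2)\le\delta$ with $d$ jointly convex, stochastic orderings, and linear constraints on means. We also treat logistic regression. Effect-size nulls and logistic regression are the two directions named in the conclusion of \citet{TLG}.

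\paragraph{As-If Randomization; the Price of an Unknown Design}
Our construction has two steps. Pretend that each outcome comes from stream $g$ with known probability $w_g$, and choose an e-variable for one such outcome. Then multiply over the data and take the infimum over $w$. Theorem~\ref{thm:asif} shows that the result is valid under all sampling rules, including deterministic ones that look at past outcomes.

We then determine what this protection costs. For a fixed, regular convex null, the asymptotic cost is a constant $\kappa\le (k-1)/2$, which our construction attains and no other can improve (Theorem~\ref{thm:sharp}). For the null of equal distributions the cost is at most $4(k-1)$, at all sample sizes and without any conditions (Proposition~\ref{prop:ksample}). One might expect such a uniform bound for every convex null, but there is none. With eight or more streams, the worst-case cost is of the same order as that of a union bound over all group sizes (Theorem~\ref{thm:worst}).

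\paragraph{Relevance}
The analyst often does not control the design and may not know it. Data may have been collected by a bandit algorithm, or may be available only as a published table from a trial that stopped early. To reanalyze such a trial, \citet{TLG} had to simulate the order of the outcomes. To apply the block-wise method to one large table, \citet{Wang26} had to discard observations and average over thousands of random splits. Our statistics depend only on the $k$ unordered samples.

In case-control studies, the numbers of cases and controls are chosen by the investigator, yet logistic regression is routinely fitted as if disease status were the random response. The usual justification of the resulting tests \citep{Anderson72,PP79} is asymptotic. Theorem~\ref{thm:logistic} gives tests of this kind that are exact and allow for optional stopping.

\paragraph{Related Work}
For fixed blocks, \citet{TG23} extend (\ref{eq:tlg}) to convex nulls on two Bernoulli streams, and \citet{TM26} use a similar argument for products of Bernoulli models. Our fixed-design benchmark, Proposition~\ref{prop:gro}(i)--(ii), combines this argument with an inequality of \citet{Li99}, and we do not regard it as new.

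The closest recent work concerns first-order rates. \citet{Ramdas26} gives two-sample e-processes that attain the optimal rate for every alternative and every limiting ratio of sample sizes. Thus, for the null of two equal distributions, validity with unequal, sequentially sampled streams is already known. \citet{DS26} find the optimal rate for general nulls when the statistician chooses the design. First-order results leave a loss of $o(N)$ undetermined, and that loss is our subject. Losses of order $1$, $\log\log N$ and $\log N$ are studied by \citet{HG24} and \citet{Corenflos26} for a single stream, where there is no design to choose.

E-processes that are infima of martingales are familiar \citep{RRLK20}. They include universal inference \citep{WRB20}, which minimizes over the whole null, and the tests for stratified means of \citet{SSS24}. \citet{WRB20} also treat misspecified convex models, and their argument gives another proof of the validity of (\ref{eq:ksample}) below. \citet{LC18} and \citet{Pandeva24} build two-sample tests from classifiers when the group labels are random. For case-control data, \citet{BD14} study exact equivalence of likelihoods and posteriors, and \citet{Chen00} gives asymptotic theory for sequential designs.

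Three proof ideas are borrowed. The fixed-point step in Theorem~\ref{thm:asif} is the one behind neutral measures \citep{Levin76} and defensive forecasting \citep{VTS05}. We apply it after integrating out the outcome, so that one fixed point serves for all time. The volume argument in Proposition~\ref{prop:ksample} adapts that of \citet{BK99}. Theorem~\ref{thm:worst} uses number fields of bounded root discriminant, which appear in coding theory \citep{Lenstra86} and in OpenAI's 2026 counterexample to Erd\H{o}s's unit distance conjecture.

\paragraph{Contents}
The rest of this section defines safety and optimality for unknown designs. Section~\ref{sec:generic} gives the generic e-process and Section~\ref{sec:convex} analyzes it for convex nulls. Section~\ref{sec:ksample} specializes to equality of $k$ distributions, with a real-world illustration, and Section~\ref{sec:logistic} treats logistic regression. Proofs are collected in the appendix.

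\subsection{Sampling Rules, Safety and Optimality}
A hypothesis is a set of $k$-tuples $P=(P_1,\dots,P_k)$ of distributions on a measurable space $\cY$, where $k\ge2$. At time $t$ a stream $G_t\in\{1,\dots,k\}$ is selected and an outcome $V_t$ is observed. Let $\Delta$ be the set of probability vectors on the streams, and $\Delta^\circ$ the set of those with positive entries. We write $\hat w_t\in\Delta$ for the proportions in which the streams have been sampled by time $t$. The KL divergence is $D(\cdot\|\cdot)$, logarithms are natural, and $0\cdot\infty=0$.

\begin{definition}
Under $P$, a \emph{sampling rule} consists of a filtration $(\mathcal F_t)$ and an adapted process $(G_t,V_t)$ such that $G_t$ is $\mathcal F_{t-1}$-measurable and $V_t$ has conditional distribution $P_{G_t}$ given $\mathcal F_{t-1}$. A sequence of nonnegative statistics $S^{(t)}=S^{(t)}(G_1,V_1,\dots,G_t,V_t)$, with $S^{(0)}=1$, is a \emph{design-free e-process} for $\cH_0$ if $\Ex_P[S^{(\tau)}]\le1$ for all $P\in\cH_0$, all sampling rules and all finite stopping times $\tau$.
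\end{definition}

\paragraph{Safety}
The filtration may contain external randomness. If we reject as soon as $S^{(t)}\ge1/\alpha$, the type-I error is at most $\alpha$ under every sampling rule. By Tonelli's theorem, mixtures of design-free e-processes are design-free, so a composite alternative can be handled with a prior.

\paragraph{GRO-Optimality and Regret}
A \emph{fixed design} is a deterministic sequence $g^N=(g_1,\dots,g_N)$ in which every stream occurs. Let $n=(n_1,\dots,n_k)$ be its vector of counts. An e-variable for this design is a nonnegative statistic with expectation at most one under $\cH_0$. For a simple alternative $Q=(Q_1,\dots,Q_k)$, let $\gro(n)$ be the supremum of $\Ex_Q[\log T]$ over all such e-variables $T$ \citep{GHK24}. We define
\[
\regret(S;g^N)=\gro(n)-\Ex_Q[\log S^{(N)}],\qquad
\price_N(\cH_0,Q)=\inf_S\max_{g^N}\regret(S;g^N),
\]
where the infimum is over all design-free e-processes. The benchmark $\gro(n)$ belongs to an analyst who knows the design and needs validity for that design only.

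\section{A Generic Design-Free E-Process}\label{sec:generic}
Let $\cH_0$ be any null. Let $\cW\subseteq\Delta$ be a compact convex set that meets $\Delta^\circ$. Suppose that for each $w\in\cW$ we have measurable functions $e^w_1,\dots,e^w_k:\cY\to[0,\infty]$ with
\begin{equation}\label{eq:asif}
\sum_{g=1}^k w_g\,\Ex_{P_g}[e_g^w]\le1\qquad\text{for all }P\in\cH_0 .
\end{equation}
This says that $e^w_G(V)$ would be an e-variable if $G$ were drawn from $w$. Put
\begin{equation}\label{eq:generic}
E_w^{(t)}=\prod_{i=1}^t e^w_{G_i}(V_i),\qquad
S_\cW^{(t)}=\exp\Big(-t\min_{u\in\cW}D(\hat w_t\|u)\Big)\cdot\inf_{w\in\cW}E_w^{(t)} .
\end{equation}
The exponential factor equals one whenever $\hat w_t\in\cW$, and hence always if $\cW=\Delta$. Infima and suprema over parameters are assumed to be measurable; in our examples, continuity reduces them to countable ones.

\begin{theorem}\label{thm:asif}
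Suppose that (\ref{eq:asif}) holds and that $w\mapsto e_g^w(y)$ is lower semicontinuous for all $g$ and $y$. Then for every $P\in\cH_0$ there is a $w^*\in\cW$ such that
\begin{equation}\label{eq:fixed}
\sum_{g=1}^k u_g\,\Ex_{P_g}[e_g^{w^*}]\le1\qquad\text{for all }u\in\cW ,
\end{equation}
and $S_\cW$ is a design-free e-process for $\cH_0$.
\end{theorem}

For $\cW=\Delta$, (\ref{eq:fixed}) says that $e^{w^*}_g$ is an e-variable in each stream separately, so the choice of stream cannot be exploited. The point $w^*$ depends on the unknown $P$, which is why we take an infimum. It is unrelated to the proportions actually sampled. At the other extreme, if $\cW$ is a single point and $e^w_g$ is (\ref{eq:tlg}), then $S_\cW$ coincides with the test martingale of \citet{TLG} at the end of every block.

\section{Safe Tests for Convex Null Hypotheses}\label{sec:convex}
In this section $\cH_0$ is convex, with convex combinations taken stream by stream, and $Q$ is a simple alternative. We assume that all distributions have densities relative to a common $\sigma$-finite measure, and that for each $w\in\Delta^\circ$ the minimum
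\[
\Phi(w)=\min_{P\in\cH_0}\sum_{g=1}^k w_gD(Q_g\|P_g)
\]
is finite and attained at some $P^w$. We take $e^w_g=q_g/p^w_g$, set to zero where $q_g=0$.

\begin{proposition}\label{prop:gro}
\begin{enumerate}[(i)]
\item The functions $e^w_g$ satisfy (\ref{eq:asif}) for every $w\in\Delta^\circ$.
\item For a fixed design, $E^{(N)}_{n/N}$ is the GRO e-variable and $\gro(n)=N\Phi(n/N)$. Every e-variable $T$ for this design satisfies $\Ex_Q[T/E_w^{(N)}]\le1$ for all $w\in\Delta^\circ$.
\item The map $w\mapsto\log e_g^w$ is locally Lipschitz on $\Delta^\circ$ in the $L^2(Q_g)$ distance.
\end{enumerate}
\end{proposition}

For $\hat w_t\in\cW\subset\Delta^\circ$, the statistic (\ref{eq:generic}) now reads
\[
S_\cW^{(t)}=\frac{\prod_{i\le t}q_{G_i}(V_i)}{\sup_{w\in\cW}\prod_{i\le t}p^w_{G_i}(V_i)} .
\]
The likelihood is maximized over only $k-1$ parameters, and the true null distribution need not be among the $P^w$. These distributions act as a finite-sample version of the least favourable submodel of \citet{Stein56}.

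\subsection{The Exact Price of an Unknown Design}
Let $\cW\subset\Delta^\circ$ be compact and convex, with nonempty interior. Derivatives and distances refer to the first $k-1$ coordinates of $w$. We strengthen Proposition~\ref{prop:gro}(iii) to the following condition: for some constant $b$,
\begin{equation}\label{eq:lip}
\|\log e^w_g-\log e^{w'}_g\|_{L^\infty(Q_g)}\le b\,|w-w'|\qquad\text{for all }g\text{ and all }w,w'\in\cW .
\end{equation}
By extension from a countable dense subset of $\cW$, we can and do choose versions for which this bound holds at every $y$ with $q_g(y)>0$. Theorem~\ref{thm:asif} then applies.

Norms on a finite-dimensional space are equivalent. By Proposition~\ref{prop:gro}(iii), condition (\ref{eq:lip}) is therefore automatic if $\cY$ is finite. It also holds if the $e_g^w$ lie in a finite-dimensional space of functions and are uniformly bounded away from $0$ and $\infty$, as is typical for constraints on finitely many bounded moments. Section~\ref{sec:ksample} gives another nonparametric example.

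Call an interior point $v$ of $\cW$ \emph{regular} if there are functions $s_g:\cY\to\reals^{k-1}$ such that
\[
\log (p_g^{v+h}/p_g^v)=h^\top s_g+o(|h|)\quad\text{in }L^2(Q_g)\text{ as }h\to0,\text{ for every }g.
\]
Almost every $v\in\cW$ is regular, by Rademacher's theorem for maps into a Hilbert space. At a regular point, define
\[
J=-\nabla^2\Phi(v),\qquad \Sigma=\sum_{g=1}^kv_g\operatorname{Cov}_{Q_g}(s_g).
\]

\begin{theorem}\label{thm:sharp}
Assume (\ref{eq:lip}) and let $v$ be regular. Then $J$ exists and $\Sigma\preceq J$. Suppose that $J$ is invertible, and put
\[
\kappa(v)=\tfrac12\operatorname{tr}(J^{-1}\Sigma)\le\tfrac{k-1}{2}.
\]
Let $\mathcal D_N(A)$ be the set of fixed designs with $|n_g-Nv_g|\le A\sqrt N$ for all $g<k$.
\begin{enumerate}[(a)]
\item For every $A>0$, $\regret(S_\cW;g^N)\to\kappa(v)$ as $N\to\infty$, uniformly over $g^N\in\mathcal D_N(A)$. Moreover, under $Q$ and any sampling rule for which $\sqrt N(\hat w_N-v)$ is bounded in probability,
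\[
\log E^{(N)}_{\hat w_N}-\log S_\cW^{(N)}\ \longrightarrow\ \tfrac12\,\xi^\top J^{-1}\xi\quad\text{in distribution, where }\xi\sim\mathcal N(0,\Sigma).
\]
\item Every design-free e-process $S$ satisfies
\[
\lim_{A\to\infty}\ \liminf_{N\to\infty}\ \max_{g^N\in\mathcal D_N(A)}\regret(S;g^N)\ \ge\ \kappa(v).
\]
\end{enumerate}
\end{theorem}

The process $S_\cW$ depends on neither $v$ nor $N$. It is thus locally minimax, up to $o(1)$, at all these allocations simultaneously. The competitors in (b) may be tailored to $v$ and may use the order of the data. Part (b) also shows that, if $\kappa(v)>0$, one cannot simply insert the realized proportions into the GRO e-variable. That statistic has zero regret, so it is not design-free.

\subsection{The Worst Case over Convex Nulls}
Theorem~\ref{thm:sharp} fixes the problem and lets $N$ grow. We now drop its conditions and ask for bounds that hold for all convex nulls at a given $N$.

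\begin{theorem}\label{thm:worst}
\begin{enumerate}[(a)]
\item For all $\cH_0$ and $Q$ as above and all $N\ge k$, $\price_N(\cH_0,Q)\le k\log(eN/k)$.
\item If $k=2$, there is a design-free e-process whose regret is at most $3\log(3+\log_2N)$ for all $N$ and all fixed designs.
\item There are absolute constants $c,C>0$ with the following property. For all $k\ge8$ and $N\ge Ck$, there are a closed convex null and a simple alternative, on a finite sample space, with
\[
\price_N(\cH_0,Q)\ge c\,k\log(N/k).
\]
\end{enumerate}
\end{theorem}

Part (a) is a union bound over count vectors, and (c) shows that its order cannot be improved. In the example behind (c), designs correspond to lines in the plane and null distributions to points. A null distribution is hard to reject under a design exactly when the point lies on the line. A sampling rule can then look at one outcome and choose the most favourable line through the true point. Taking the coordinates from a number field of degree about $\log N$ lets the rule make about $\log N$ such choices at once.

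\section{Safe Tests for Equality of $k$ Distributions}\label{sec:ksample}
Let $\cH_0$ be the null $P_1=\dots=P_k$, with the common distribution unrestricted. Every component of $P^w$ is then the mixture $\bar Q_w$ with density $\bar q_w=\sum_gw_gq_g$, and $e^w_g$ is (\ref{eq:tlg}). Since $\sum_gw_ge^w_g\le1$ pointwise, the null distributions need no densities, and we can take $\cW=\Delta$:
\begin{equation}\label{eq:ksample}
S_\Delta^{(t)}=\frac{\prod_{i\le t}q_{G_i}(V_i)}{\max_{w\in\Delta}\prod_{i\le t}\bar q_w(V_i)} .
\end{equation}
The design weights in (\ref{eq:tlg}) have been replaced by mixture weights fitted to the pooled data.

\begin{proposition}\label{prop:ksample}
For every $\cY$, every $Q$ and every fixed design, the design-free e-process (\ref{eq:ksample}) has regret at most $4(k-1)$. If $Q_1,\dots,Q_k$ are linearly independent, then for $\cW$ as in Theorem~\ref{thm:sharp} the conditions of that theorem hold at every interior point $v$, with
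\[
\kappa(v)=\frac12\Big(k-1-\sum_{g=1}^kv_g\,\chi^2(Q_g\|\bar Q_v)\Big).
\]
\end{proposition}

\paragraph{Illustration via Real World Data}
The SWEPIS trial, as reported by \citet{TLG}, was stopped after $0$ events among $1381$ women in one arm and $6$ among $1379$ in the other. One of their alternatives has event rates $\theta_1=0.0001$ and $\theta_2=0.00328$. For this alternative, (\ref{eq:ksample}) equals
\[
\frac{(1-\theta_1)^{1381}\,\theta_2^6\,(1-\theta_2)^{1373}}{\hat\theta^6(1-\hat\theta)^{2754}}\approx45,\qquad\hat\theta=6/2760 .
\]
This e-value uses only the published table. Under the i.i.d.\ model it is valid whatever the rules for allocation and stopping were. Had both group sizes been fixed in advance, the GRO e-value would have been about $54$.

\section{Safe Tests for Logistic Regression}\label{sec:logistic}
Now the streams are disease categories and the outcomes are covariates. Let $\mathcal C$ be a class of vectors $c=(c_1,\dots,c_k)$ of positive measurable functions, and consider the regression model
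\[
\pi_g(y;\eta,c)=\frac{e^{\eta_g}c_g(y)}{\sum_he^{\eta_h}c_h(y)},\qquad\eta\in\reals^k,\ c\in\mathcal C ,
\]
for the probability of category $g$ given covariates $y$. By Bayes' rule, the covariate distributions within categories then satisfy $dP_g\propto c_g\,d\mu$ for some measure $\mu$. Let $\cH_0(\mathcal C)$ consist of all such tuples, with $\mu$ arbitrary. This null is infinite-dimensional and in general not convex. Ordinary logistic regression has $k=2$ and $c=(e^{\beta^\top y},1)$.

Let $\Pi$ be a prior on a jointly measurable family of classifiers $r^\theta:\cY\to\Delta$, for example the full logistic model. Define
\begin{equation}\label{eq:pp}
S_\Pi^{(t)}=\frac{\int\prod_{i\le t}r^\theta_{G_i}(V_i)\,d\Pi(\theta)}{\sup_{\eta\in\reals^k,\,c\in\mathcal C}\prod_{i\le t}\pi_{G_i}(V_i;\eta,c)} .
\end{equation}
This is the universal inference statistic for a prospective study, in which the categories are random responses. In our setting the investigator chooses them, so the numerator and denominator are not likelihoods of the data.

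\begin{theorem}\label{thm:logistic}
\begin{enumerate}[(a)]
\item For every $\mathcal C$ and $\Pi$, $S_\Pi$ is a design-free e-process for $\cH_0(\mathcal C)$.
\item Consider ordinary logistic regression with covariates in a bounded subset of $\reals^d$, and the null that $\beta$ lies in a given affine subspace. Let $\Pi$ have a positive continuous density on the $d+1$ parameters of the full model. Let $Q$ belong to the full model, with covariates not concentrated on a hyperplane. Then for every $\epsilon>0$ there is a $C$ such that all fixed designs with $n_1,n_2\ge\epsilon N$ satisfy
\[
\regret(S_\Pi;g^N)\le\tfrac{d+1}2\log N+C .
\]
\end{enumerate}
\end{theorem}

Part (b) covers the test of one coefficient with the others as nuisance parameters, and shows that (\ref{eq:pp}) has the optimal growth rate there. We do not claim that the coefficient of $\log N$ is optimal. Applying (a) to each single $\beta$ gives a confidence sequence: with probability at least $1-\alpha$, the true $\beta$ is at all times among those for which $S^{(t)}_\Pi<1/\alpha$. These sets are convex, because the profile log-likelihood is concave.

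\section{Conclusion}
Bets designed for a randomized experiment stay valid under any adaptive design once we minimize over the randomization probabilities. For regular convex nulls this costs an explicit constant, which is the least possible. Over all convex nulls, the cost can be of order $k\log(N/k)$.

Several questions remain. We do not know the worst-case price for $3\le k\le7$, or whether $\log\log N$ is necessary for $k=2$. Theorem~\ref{thm:sharp} does not cover singular $J$, and the null in Theorem~\ref{thm:worst}(c) depends on $N$. Finally, our guarantees need the distribution of each stream to be constant in time. If it may drift, block-wise tests retain an advantage.

\appendix
\section{Appendix: Proofs}
Besides textbook inequalities and limit theorems, we use the following three results.

\paragraph{KKM lemma \citep{Fan61}} Let $\cW$ be compact and convex, and let $F(u)\subseteq\cW$ be closed for each $u\in\cW$. If the convex hull of every finite set $\{u^1,\dots,u^m\}\subseteq\cW$ lies in $\bigcup_iF(u^i)$, then $\bigcap_{u\in\cW}F(u)$ is nonempty.

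\paragraph{Chaining \citep[Section 2.2]{VW96}} Let $X$ be a continuous process on a subset of $\reals^m$ containing $0$, with $X(0)=0$ and $\Pr(|X(h)-X(h')|>x)\le2\exp(-x^2/(2b^2|h-h'|^2))$. Then $\sup_{|h|\le R}|X(h)|$ has $L^p$ norm at most $C(b,m,p)R$. The expected modulus of continuity of $X$ on $\{|h|\le R\}$ is bounded by a function that depends only on $b,m,R$ and tends to zero at zero.

\paragraph{Class field towers \citep{GS64,Roq67}} There is a real quadratic field with an infinite Hilbert $2$-class field tower. The Galois group of the tower has open subgroups of index $2^j$ for every $j$, and their fixed fields are totally real and unramified over the base. Hence there is a constant $r$ such that, for every $d\in\{2,4,8,\dots\}$, some totally real number field has degree $d$ and discriminant at most $r^d$.

\subsection{Proof of Propositions}
\paragraph{Proof of Proposition~\ref{prop:gro}}
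\emph{Part (i).} Let $P\in\cH_0$ and $0<\lambda\le1/2$. Since $(1-\lambda)P^w+\lambda P\in\cH_0$, optimality of $P^w$ gives
\[
\sum_gw_g\,\Ex_{Q_g}\big[\lambda^{-1}\log(1+\lambda(p_g/p_g^w-1))\big]\le0 .
\]
The integrands are bounded below and increase to $p_g/p_g^w-1$ as $\lambda\downarrow0$. Since $\Ex_{Q_g}[p_g/p_g^w]=\Ex_{P_g}[e^w_g]$, monotone convergence gives (\ref{eq:asif}).

\emph{Part (ii).} Let $v=n/N$. By the AM--GM inequality and (i),
\[
\Ex_P[E_v^{(N)}]=\prod_g(\Ex_{P_g}[e_g^v])^{n_g}\le\Big(\sum_gv_g\Ex_{P_g}[e_g^v]\Big)^N\le1 .
\]
For any e-variable $T$, a change of measure gives $\Ex_Q[T/E_w^{(N)}]\le\Ex_{P^w}[T]\le1$. With $w=v$, Jensen's inequality yields $\Ex_Q[\log T]\le\Ex_Q[\log E_v^{(N)}]=N\Phi(v)$.

\emph{Part (iii).} Let all entries of $w,w'$ be at least $\epsilon$, and put $X_g=\log(p_g^{w'}/p_g^w)$. By (i), $\sum_gw_g\Ex_{Q_g}[e^{X_g}]\le1$ and $\sum_gw'_g\Ex_{Q_g}[e^{-X_g}]\le1$. The function $\phi(x)=e^x-1-x$ is nonnegative, and $\phi(x)+\phi(-x)\ge x^2$. Therefore
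\[
\epsilon\sum_g\Ex_{Q_g}[X_g^2]\le\sum_g\Ex_{Q_g}[w_g\phi(X_g)+w'_g\phi(-X_g)]\le\sum_g(w'_g-w_g)\Ex_{Q_g}[X_g]<\infty .
\]
The Cauchy--Schwarz inequality gives $\sum_g\Ex_{Q_g}[X_g^2]\le\epsilon^{-2}\sum_g(w_g-w'_g)^2$. \qed

\paragraph{Proof of Proposition~\ref{prop:ksample}}
\emph{Part 1.} Validity follows from Theorem~\ref{thm:asif}. Put $v=n/N$, $x_w=\bar q_w/\bar q_v$ and $L(w)=\prod_ix_w(V_i)$. Let $\tilde w$ maximize $L$, so that the regret equals $\Ex_Q[\log L(\tilde w)]$. All integrals below are over $\Delta$, which has dimension $k-1$.

Since $L$ is log-concave, $L((\tilde w+u)/2)^{1/2}\ge L(\tilde w)^{1/4}L(u)^{1/4}$. Integrating over $u$ gives
\begin{equation}\label{eq:vol}
\int L^{1/2}\ \ge\ 2^{-(k-1)}L(\tilde w)^{1/4}\int L^{1/4}.
\end{equation}
Let $H(w)=N(1-\Ex_{\bar Q_v}[\sqrt{x_w}])$ and $Z=\int e^{-H}$. Independence and $z\le e^{z-1}$ give $\Ex_Q[L(w)^{1/2}]\le e^{-H(w)}$. Hence $\Ex_Q[\log\int L^{1/2}]\le\log Z$.

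Next, for $z\ge0$,
\[
2(z-1)^2-\tfrac34(z^2-1)+\log\tfrac{1+3z^2}4\ge0 .
\]
Indeed, the left side vanishes at $1$, and its derivative $(z-1)(15z^2-9z+8)/(2+6z^2)$ has the sign of $z-1$. Put $w'=(v+3w)/4$, so that $x_{w'}=(1+3x_w)/4$. Taking $z=\sqrt{x_w}$ and using $\Ex_{\bar Q_v}[x_w]=1$, we get $\Ex_Q[\log L(w')]\ge-4H(w)$. A change of variables and Jensen's inequality give
\[
\log\int L^{1/4}\ge(k-1)\log\tfrac34+\log Z+\int\frac{e^{-H(w)}}Z\Big(\tfrac14\log L(w')+H(w)\Big)dw ,
\]
and the last term has nonnegative expectation. Taking expected logarithms in (\ref{eq:vol}) now yields $\Ex_Q[\log L(\tilde w)]\le4(k-1)\log(8/3)\le4(k-1)$.

\emph{Part 2.} Condition (\ref{eq:lip}) holds because $|\log(\bar q_w/\bar q_{w'})|\le\max_g|\log(w_g/w'_g)|$. Every interior $v$ is regular, and all $s_g$ equal $s=((q_j-q_k)/\bar q_v)_{j<k}$. Differentiating $\Phi$ gives $J=\Ex_{\bar Q_v}[ss^\top]$, which is invertible by linear independence. With $\mu_g=\Ex_{Q_g}[s]$ we have $\Sigma=J-\sum_gv_g\mu_g\mu_g^\top$. Finally, $q_g/\bar q_v-1=b_g^\top s$ for the vector $b_g=(\mathbf 1\{j=g\}-v_j)_{j<k}$. Thus $\mu_g=Jb_g$ and $\mu_g^\top J^{-1}\mu_g=b_g^\top Jb_g=\chi^2(Q_g\|\bar Q_v)$. \qed

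\subsection{Proof of Theorem~\ref{thm:asif}}
\emph{Part 1: the fixed point.} Fix $P\in\cH_0$ and put $m_g(w)=\Ex_{P_g}[e_g^w]$. By Fatou's lemma $m_g$ is lower semicontinuous, so the sets
\[
F(u)=\Big\{w\in\cW:\sum_gu_gm_g(w)\le1\Big\}
\]
are closed. If $w=\sum_i\lambda_iu^i$ is a convex combination, then $\sum_i\lambda_i\sum_gu^i_gm_g(w)\le1$ by (\ref{eq:asif}). Hence $w\in F(u^i)$ for some $i$. The KKM lemma gives a point $w^*$ in all $F(u)$, which is (\ref{eq:fixed}).

\emph{Part 2: the martingale.} Write $m_g=m_g(w^*)$. These numbers are finite because $\cW$ meets $\Delta^\circ$. Let
\[
M^{(t)}=\prod_{i\le t}e^{w^*}_{G_i}(V_i)/m_{G_i},
\]
where a factor with $m_{G_i}=0$ is read as $1$. Under every sampling rule, $M$ is a nonnegative martingale starting at $1$, and $E_{w^*}^{(t)}=M^{(t)}\prod_gm_g^{t\hat w_{t,g}}$ almost surely. For $\hat w\in\Delta$ and $u\in\Delta$ with $D(\hat w\|u)<\infty$, the AM--GM inequality gives
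\begin{equation}\label{eq:amgm}
\prod_gm_g^{\hat w_g}=e^{D(\hat w\|u)}\prod_{g:\hat w_g>0}\Big(\frac{u_gm_g}{\hat w_g}\Big)^{\hat w_g}\le e^{D(\hat w\|u)}\sum_gu_gm_g .
\end{equation}
Choose $u\in\cW$ to minimize $D(\hat w_t\|u)$ and apply (\ref{eq:fixed}). This shows that $S_\cW^{(t)}\le M^{(t)}$ for all $t$, almost surely. The optional stopping theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
Write $\ell_g(w)=-\log e^w_g$ and $a_g(w)=D(Q_g\|P_g^w)=-\Ex_{Q_g}[\ell_g(w)]$. Let $\langle u,a\rangle=\sum_{g=1}^ku_ga_g$, and define
\[
\Gamma(u,w)=\langle u,a(w)\rangle-\Phi(u)\ge0 .
\]
Constants $c,C>0$ may depend on $\cH_0,Q,\cW$ and $v$.

\emph{Part 1: geometry.} Optimality of $P^w$ and $P^{w'}$ gives
\[
\langle w-w',a(w)\rangle\le\Phi(w)-\Phi(w')\le\langle w-w',a(w')\rangle .
\]
Since $a$ is Lipschitz, $\Phi$ is differentiable with $\nabla\Phi=(a_j-a_k)_{j<k}$. Regularity makes $a$ differentiable at $v$, so $J$ exists and is symmetric. As $\Gamma(u,w)=\Phi(w)+\nabla\Phi(w)^\top(u-w)-\Phi(u)$, Taylor's formula gives
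\begin{equation}\label{eq:taylor}
\Gamma(u,w)=\tfrac12(w-u)^\top J(w-u)+o(|u-v|^2+|w-v|^2).
\end{equation}
By Proposition~\ref{prop:gro}(i), $\sum_gv_g\Ex_{Q_g}[\exp(\ell_g(v+h)-\ell_g(v))]\le1$. The exponent is bounded by $b|h|$, so expanding gives
\[
-\tfrac12h^\top Jh+\tfrac12\sum_gv_g\Ex_{Q_g}[(h^\top s_g)^2]\le o(|h|^2).
\]
Hence $\Sigma\preceq J$. From now on $J$ is positive definite.

Let $u=(1-\lambda)v+\lambda w$ with $0<\lambda<1$. Optimality of $P^u$ and $P^w$ gives
\[
(1-\lambda)\langle v,a(w)-a(u)\rangle=\langle u,a(w)-a(u)\rangle-\lambda\langle w,a(w)-a(u)\rangle\ge0 .
\]
So $\Gamma(v,\cdot)$ is nondecreasing along rays from $v$. With (\ref{eq:taylor}) and boundedness of $\cW$, this yields $\Gamma(v,w)\ge c|w-v|^2$ on $\cW$. For arbitrary $u,w\in\cW$, the bound $\Phi(u)\le\langle u,a(v)\rangle$ then gives
\begin{equation}\label{eq:growth}
\Gamma(u,w)\ge\Gamma(v,w)+\langle u-v,a(w)-a(v)\rangle\ge c|w-v|^2-C|u-v|\,|w-v| .
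\end{equation}

\emph{Part 2: a stochastic expansion.} Consider any sampling rule under $Q$. For $w=v+h/\sqrt N\in\cW$, define
\begin{align*}
X_N(h)&=\sum_{i\le N}\big(\ell_{G_i}(w)(V_i)-\ell_{G_i}(v)(V_i)+a_{G_i}(w)-a_{G_i}(v)\big),\\
\xi_N&=N^{-1/2}\sum_{i\le N}\big(s_{G_i}(V_i)-\Ex_{Q_{G_i}}[s_{G_i}]\big).
\end{align*}
Both are sums of bounded martingale differences. By (\ref{eq:lip}) and the Azuma--Hoeffding inequality, $X_N$ satisfies the hypothesis of the chaining bound. Summing over the shells $|h|\asymp2^j$ shows that
\[
T_N=\sup_h|X_N(h)|/(1+|h|)^{3/2}
\]
has moments of all orders, bounded uniformly in $N$ and in the sampling rule.

For fixed $h$, regularity and orthogonality of martingale differences give $\Ex[(X_N(h)-h^\top\xi_N)^2]\to0$. A finite net and the bound on the modulus of continuity then give, for every $R$,
\begin{equation}\label{eq:lin}
\Ex\Big[\sup_{|h|\le R}|X_N(h)-h^\top\xi_N|\Big]\to0,\quad\text{uniformly over sampling rules.}
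\end{equation}
When $\hat w_N=v+z/\sqrt N$ lies in $\cW$, put
\[
\Lambda(h)=\log\frac{E^{(N)}_{\hat w_N}}{E^{(N)}_w}=X_N(h)-X_N(z)-N\Gamma(\hat w_N,w).
\]
By (\ref{eq:taylor}) and (\ref{eq:lin}),
\begin{equation}\label{eq:quad}
\Lambda(h)=(h-z)^\top\xi_N-\tfrac12(h-z)^\top J(h-z)+\text{remainder},
\end{equation}
where the supremum of the absolute remainder over $|h|,|z|\le R$ tends to zero in $L^1$, uniformly over sampling rules.

\emph{Part 3: proof of (a).} We allow the sampling rule to depend on $N$, with $z$ bounded in probability. With probability tending to one $\hat w_N\in\cW$, and the quantity of interest is then $\sup_h\Lambda(h)\ge\Lambda(z)=0$. By (\ref{eq:growth}),
\begin{equation}\label{eq:env}
\Lambda(h)\le T_N\big((1+|h|)^{3/2}+(1+|z|)^{3/2}\big)-c|h|^2+C|z||h| .
\end{equation}
So the maximizers of $\Lambda$ are bounded in probability, as is the maximizer $z+J^{-1}\xi_N$ of the quadratic in (\ref{eq:quad}). Hence $\sup_h\Lambda(h)-\frac12\xi_N^\top J^{-1}\xi_N\to0$ in probability. The predictable covariance of $\xi_N$ is $\sum_g\hat w_{N,g}\operatorname{Cov}_{Q_g}(s_g)$, which tends to $\Sigma$. The martingale central limit theorem gives the stated limit in distribution.

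For any sequence of designs in $\mathcal D_N(A)$, $z$ is bounded, and (\ref{eq:env}) gives $\sup_h\Lambda(h)\le C_A(1+T_N^4)$. By uniform integrability, the regret $\Ex[\sup_h\Lambda(h)]$ tends to $\frac12\Ex[\xi^\top J^{-1}\xi]=\kappa(v)$. The sequence was arbitrary, so the convergence is uniform.

\emph{Part 4: proof of (b).} Fix $0<2\alpha<A$. Identify count vectors of total $N$ with their first $k-1$ entries, and let $B(A)$ be the set of those with $|n_g-Nv_g|\le A\sqrt N$ for $g<k$. To each $n\in B(A)$ we assign a fixed design with two stages. The first stage, common to all $n$, takes $\lfloor Nv_g-kA\sqrt N\rfloor$ outcomes from each stream $g$. The second stage completes the counts to $n$ in a fixed order.

Run all these designs under $Q$ on one array of independent outcomes, and let $R_n=\log E^{(N)}_{n/N}-\log S^{(N)}$ for design $n$. Then $\Ex[R_n]$ is the regret of that design, which we may assume finite. By Proposition~\ref{prop:gro}(ii), $\Ex[e^{-R_n}]\le1$, so the negative part satisfies $\Ex[R_n^-]\le1$.

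Let $\xi^0$ be the contribution of the first stage to $\xi_N$. Put $\hat h=J^{-1}\xi^0$ if $|J^{-1}\xi^0|<\alpha$, and $\hat h=0$ otherwise. Let $U$ be $\sqrt N\hat h$ with its entries rounded towards zero. For $m\in B(A-\alpha)$, consider the adaptive rule that runs the first stage and then completes design $m-U$. Since $S$ is valid for this rule under $P^{m/N}$,
\[
1\ge\Ex_Q\big[S^{(N)}/E^{(N)}_{m/N}\big]=\Ex_Q\big[\exp(\Lambda_m-R_{m-U})\big],\qquad\Lambda_m=\Lambda\big(\sqrt N(m/N-v)\big).
\]
Jensen's inequality gives $\Ex[R_{m-U}]\ge\Ex[\Lambda_m]$.

In (\ref{eq:quad}) we now have $h-z=\hat h+O(N^{-1/2})$. Also $\xi_N-\xi^0\to0$ in $L^2$, because the second stage has $O(\sqrt N)$ outcomes. By the central limit theorem for $\xi^0$,
\[
\liminf_N\min_m\Ex[\Lambda_m]\ge\kappa_\alpha:=\Ex\big[\tfrac12\xi^\top J^{-1}\xi\;\mathbf 1\{|J^{-1}\xi|<\alpha\}\big].
\]
Whatever the value of $U$, we have $B(A-2\alpha)\subseteq B(A-\alpha)-U\subseteq B(A)$. Therefore
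\[
\sum_{m\in B(A-\alpha)}R_{m-U}\le\sum_{n\in B(A)}R_n+\sum_{n\in B(A)\setminus B(A-2\alpha)}R_n^- .
\]
Taking expectations and dividing by the size of $B(A)$, we obtain
\[
\liminf_N\max_{n\in B(A)}\Ex[R_n]\ge(1-\alpha/A)^{k-1}\kappa_\alpha-1+(1-2\alpha/A)^{k-1}.
\]
Let $A\to\infty$ and then $\alpha\to\infty$, so that $\kappa_\alpha\to\kappa(v)$. \qed

\subsection{Proof of Theorem~\ref{thm:worst}}
\paragraph{Proof of (a)} There are $\binom{N-1}{k-1}\le(eN/k)^k$ count vectors $n$. Average the design-free e-processes $S_{\{n/N\}}$ of Theorem~\ref{thm:asif} over them. For a design with counts $n$, the term $S^{(N)}_{\{n/N\}}$ is the GRO e-variable. \qed

\paragraph{Proof of (b)} Identify $w$ with its first entry. For $x\in(0,1)$, let $w_j(x)$ be the midpoint of the half-open dyadic interval of length $2^{1-j}$ that contains $x$. Put $J_t=\lceil\log_2t\rceil+1$ and
\[
S^{(t)}=e^{-1}\min_{1\le j\le J_t}\frac{E^{(t)}_{w_j(\hat w_t)}}{j(j+1)},
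\]
with $S^{(t)}=0$ if $\hat w_t\in\{0,1\}$.

To prove validity, fix $P\in\cH_0$ and define nested half-open dyadic intervals, starting from $I_1=[0,1)$. Let $u_j$ be the midpoint of $I_j$. The affine function $x\mapsto x\,m_1(u_j)+(1-x)\,m_2(u_j)$ is at most $1$ at $x=u_j$, and hence on one half of $I_j$. Let $I_{j+1}$ be the other half. Let $M_j$ be the martingale from the proof of Theorem~\ref{thm:asif}, with $u_j$ in place of $w^*$.

Suppose that $0<\hat w_t<1$. If $\hat w_t\in I_j\setminus I_{j+1}$ for some $j<J_t$, then $w_j(\hat w_t)=u_j$, and (\ref{eq:amgm}) with $u=\hat w_t$ gives $E^{(t)}_{u_j}\le M_j^{(t)}$. Otherwise $\hat w_t\in I_j$ for $j=J_t$, and again $w_j(\hat w_t)=u_j$. In that case $|\hat w_t-u_j|\le1/(2t)$ and $1/t\le\hat w_t\le1-1/t$, so $u_j(1-u_j)\ge1/(4t)$. It follows that
\[
tD(\hat w_t\|u_j)\le\frac{t(\hat w_t-u_j)^2}{u_j(1-u_j)}\le1,
\]
and (\ref{eq:amgm}) with $u=u_j$ gives $E^{(t)}_{u_j}\le eM_j^{(t)}$. In both cases $S^{(t)}\le\sum_{j\ge1}M_j^{(t)}/(j(j+1))$, which is a nonnegative martingale starting at $1$.

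For a fixed design, bound the maximum over $j$ by a sum. Jensen's inequality and Proposition~\ref{prop:gro}(ii) show that the regret is at most
\[
1+\log\sum_{j\le J_N}j(j+1)=1+\log\frac{J_N(J_N+1)(J_N+2)}3\le3\log(J_N+1)\le3\log(3+\log_2N).
\]
This proves (b). \qed

\paragraph{Proof of (c)}
Let $K$ be a totally real field of degree $d$ and discriminant at most $r^d$, with ring of integers $\mathcal O$ and real embeddings $\sigma=(\sigma_1,\dots,\sigma_d)$. Let $\omega$ be the covolume of the lattice $\sigma(\mathcal O)\subset\reals^d$, and put $\rho=21r$. By a cube of radius $s$ we mean a translate of $[-s,s]^d$.

\paragraph{Fact} Every cube of radius $\rho$ contains a point of $\sigma(\mathcal O)$. Every cube of radius $s>\rho$ contains between $(2s-2\rho)^d/\omega$ and $(2s+2\rho)^d/\omega$ such points.

\medskip\noindent
To see this, recall that the dual lattice is the image of the inverse different. Its nonzero points $\zeta$ therefore satisfy $\prod_j|\zeta_j|\ge r^{-d}$. In particular, each half-open cell of the grid with mesh $1/r$ contains at most one dual point.

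Apply Poisson summation to a translate of $z\mapsto\prod_j(1-|z_j|/\rho)_+$. Relative to the term $\zeta=0$, the other terms have total absolute value at most
\begin{align*}
\sum_{\zeta\ne0}\prod_j\min\{1,(\pi\rho|\zeta_j|)^{-2}\}
&\le\Big(\frac r{\pi\rho}\Big)^{d/2}\sum_{\zeta\neq0}\prod_j\min\{1,(r|\zeta_j|)^{-3/2}\}\\
&\le8^{-d}\Big(2+2\sum_{m\ge1}m^{-3/2}\Big)^d<1 .
\end{align*}
Here we used $\min\{1,x^{-2}\}\le x^{-1/2}\min\{1,x^{-3/2}\}$ and $\pi\rho>64r$. The sum over the lattice is thus positive, which proves the first claim. The lattice consequently has a fundamental domain inside $[-\rho,\rho]^d$, and comparing volumes proves the second.

\medskip
We first treat $k=8$. All constants below are absolute.

\emph{Part 1: a product experiment.} On $\{0,1,2\}$, define three mass functions and two payoff functions:
\[
R_*=\tfrac1{15}(3,3,9),\quad R_0=\tfrac1{15}(2,7,6),\quad R_1=\tfrac1{15}(7,2,6),\quad f_0=(2,1,\tfrac23),\quad f_1=(1,2,\tfrac23).
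\]
For $i\in\{0,1\}$, $f_i$ has expectation $1$ under both $R_*$ and $R_i$, and $f_i\cdot(R_*+R_i)/2$ is the uniform mass function.

For $a,x\in\{0,1\}^d$, define the label $c=c(a,x)$ by $c_j=a_j$ if $x_j=1$, and $c_j=*$ otherwise. On $\{0,1,2\}^d$ put $R_c(z)=\prod_jR_{c_j}(z_j)$ and $f_a(z)=\prod_jf_{a_j}(z_j)$. Let $a,x$ be independent and uniform, and given them let $Z$ have mass function $R_cf_a$. Then $Z$ is uniform and independent of $a$. The coordinates are independent, so the conditional mutual information is
\[
I(a;Z\mid c)=\iota d .
\]
The constant $\iota$ is positive because $R_*f_0\ne R_*f_1$.

\emph{Part 2: points and lines.} Let $T$ be a constant, and put $s=T^2/4$ and $\gamma=2T\rho+\rho^2$. We take $T$ so large that $\gamma,\rho<s$ and $\log\frac{s+\gamma+\rho}{s-\rho}\le\iota/2$. By the Fact, for each $a\in\{0,1\}^d$ we can choose $[a]\in\mathcal O$ with $|\sigma_j([a])-Ta_j|\le\rho$ for all $j$. Let $\mathcal B=\{B\in\mathcal O:\max_j|\sigma_j(B)|\le s\}$.

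A \emph{line} is a pair $\delta=(a,B)\in\{0,1\}^d\times\mathcal B$. The \emph{points on it} are the pairs
\[
\nu=(x,U),\qquad x\in\{0,1\}^d,\quad U=[a][x]+B .
\]
For such a point, $|\sigma_j(U)-T^2a_jx_j|\le s+\gamma<T^2/2$ for every $j$. So $\nu$ determines the label $c(a,x)$, whichever line through $\nu$ is used. We denote this label by $c(\nu)$.

Extend the experiment of Part 1 by drawing $B$ uniformly from $\mathcal B$, independently of $(a,x,Z)$. This defines a joint distribution $\mathbb J$ of $(\delta,\nu,Z)$, under which $\delta$ and $Z$ are independent and uniform. Given $c$, the vector $\sigma(U)$ lies in a fixed cube of radius $s+\gamma$. Given $(a,c)$, $U$ is uniform on a translate of $\mathcal B$. Writing $H$ for entropy, the Fact gives
\[
I(a;U\mid c)=H(U\mid c)-\log|\mathcal B|\le\iota d/2 .
\]
The label $c$ determines $x$, and $Z$ is independent of $U$ given $(a,c)$. Hence $I(Z;\nu\mid c)\le I(a;U\mid c)$, and
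\begin{equation}\label{eq:info}
I(\delta;Z\mid\nu)=H(Z\mid\nu)-H(Z\mid a,c)=I(a;Z\mid c)-I(Z;\nu\mid c)\ge\iota d/2 .
\end{equation}

Now take any line $(a,B)$ and any point $(x,U)$. The algebraic integer $U-[a][x]-B$ has all its conjugates bounded by $4T^2$. If it is nonzero, its norm is at least $1$ in absolute value, so $|\sigma_1(U-[a][x]-B)|\ge(4T^2)^{-d}$. Furthermore,
\[
\sigma_1(U-[a][x]-B)^2=\operatorname{tr}(\varphi\varphi^\top\psi\psi^\top),
\]
where $\varphi=(1,-\sigma_1([a]),-\sigma_1(B))^\top$ and $\psi=(\sigma_1(U),\sigma_1([x]),1)^\top$ have bounded entries. The symmetric $3\times3$ matrices embed isometrically in the zero-sum hyperplane of $\reals^7$. After rescaling by a constant, we obtain zero-sum vectors $\alpha(\delta),u(\nu)\in[-\frac12,\frac12]^7$ and a constant $C_1>1$ such that
\begin{equation}\label{eq:sep}
\langle\alpha(\delta),u(\nu)\rangle=0\ \text{ if $\nu$ is on $\delta$},\qquad\langle\alpha(\delta),u(\nu)\rangle\ge C_1^{-d}\ \text{ otherwise}.
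\end{equation}

\emph{Part 3: the testing problem.} Let $N$ be large, $M=(N-1)/7$ and $\epsilon=M^{-1/2}\le1/4$. Let $d$ be the largest power of two with $(2C_1)^d\le\sqrt M$. Then $d$ is at least a constant times $\log N$.

Streams $1,\dots,7$ are binary and stream $8$ takes values in $\{0,1,2\}^d$; we let $\cY$ be the disjoint union of these spaces. Under $Q$, the binary streams always give $0$ and stream $8$ is uniform. For each point $\nu$, let $P^\nu_g$ give outcome $1$ probability $\epsilon(1+u_g(\nu))$ for $g\le7$, and let $P^\nu_8=R_{c(\nu)}$. The null is the convex hull of these finitely many tuples, so the standing assumptions of Section~\ref{sec:convex} hold.

The design of a line $\delta$ first takes one outcome $Z$ from stream $8$. It then takes $n_g$ outcomes from each stream $g\le7$ in turn, where the integers $n_g$ are within $1$ of $M(1+\alpha_g(\delta))$ and sum to $7M$. For every zero-sum $u\in[-\frac12,\frac12]^7$,
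\begin{equation}\label{eq:count}
\Big|\sum_{g\le7}n_g(1+u_g)-7M-M\langle\alpha(\delta),u\rangle\Big|\le4 .
\end{equation}
Let $\mathcal Z$ be the event that all binary outcomes are $0$.

\emph{Part 4: the known design.} Fix $\delta=(a,B)$ and a mixture of the $P^\nu$ that puts weight $\lambda$ on points off $\delta$. Under this mixture, $\Ex[f_a(Z)]\le1+\lambda2^d$. By (\ref{eq:sep}) and (\ref{eq:count}),
\[
\Pr(\mathcal Z)\le\exp(-7M\epsilon-\lambda M\epsilon\,C_1^{-d}+4\epsilon)\le\exp(-7M\epsilon-\lambda2^d+1).
\]
The streams are independent, so $e^{7M\epsilon-1}f_a(Z)\mathbf 1_{\mathcal Z}$ is an e-variable for this design. Hence
\begin{equation}\label{eq:grolow}
\gro(n)\ge7M\epsilon-1+\Ex_Q[\log f_a(Z)].
\end{equation}

\emph{Part 5: the unknown design.} Let $S$ be design-free. Let $S_\delta(z)$ be the value of $S^{(N)}$ under design $\delta$ when $Z=z$ and $\mathcal Z$ occurs. Fix a point $\nu$, and consider the sampling rule that observes $Z$, draws $\delta$ from $\mathbb J(\cdot\mid\nu,Z)$, and completes design $\delta$.

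The line drawn passes through $\nu$. By (\ref{eq:count}) and the inequality $1-y\ge e^{-y-y^2}$ on $[0,\frac12]$, the event $\mathcal Z$ has conditional $P^\nu$-probability at least $e^{-7M\epsilon-17}$. Validity of $S$ under $P^\nu$ therefore gives
\[
\sum_zR_{c(\nu)}(z)\sum_\delta\mathbb J(\delta\mid\nu,z)\,S_\delta(z)\le e^{7M\epsilon+17}.
\]
Averaging over $\nu$, we find $\Ex_{\mathbb J}[S_\delta(Z)R_c(Z)/\mathbb J(Z\mid\nu)]\le e^{7M\epsilon+17}$. Since $\mathbb J(Z\mid\delta,\nu)=R_c(Z)f_a(Z)$, Jensen's inequality yields
\[
\Ex_{\mathbb J}[\log S_\delta(Z)]\le7M\epsilon+17+\Ex_{\mathbb J}[\log f_a(Z)]-I(\delta;Z\mid\nu).
\]
Under $\mathbb J$, $Z$ has distribution $Q_8$ and is independent of $\delta$. The left side is thus the average of $\Ex_Q[\log S^{(N)}]$ over the fixed designs $\delta$. By (\ref{eq:info}) and (\ref{eq:grolow}), the average regret is at least $\iota d/2-18$. This proves (c) for $k=8$.

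\emph{Part 6: general $k$.} Form $\lfloor k/8\rfloor$ groups of eight streams. Make the remaining streams constant under both hypotheses, and sample each of them once. Divide the rest of the sample among the groups so that each receives at least $N/k$ outcomes. Use the construction above in each group, and let the null be the Cartesian product of the resulting nulls.

Each design now starts with one outcome from the eighth stream of every group. The e-variables of Part 4 multiply. Part 5 applies with the product of the distributions $\mathbb J$, and all its terms add over the groups. For $N/k$ large enough, the average regret is therefore at least a constant times $k\log(N/k)$. \qed

\subsection{Proof of Theorem~\ref{thm:logistic}}
\emph{Part 1: proof of (a).} Fix $P\in\cH_0(\mathcal C)$, with densities $p_g=c_g/z_g$ relative to $\mu$, and fix a classifier $r$. For $w\in\Delta$ put
\[
\pi_g^w=\frac{w_gp_g}{\sum_hw_hp_h},\qquad e^w_g=\frac{r_g}{\pi_g^w},
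\]
with $e^w_g=0$ where $r_g=0$. These functions are continuous in $w$ as maps into $[0,\infty]$, and
\[
\sum_gw_g\Ex_{P_g}[e_g^w]\le\int\sum_gr_g\sum_hw_hp_h\,d\mu=1 .
\]
By Theorem~\ref{thm:asif}, $\inf_{w\in\Delta}E_w^{(t)}$ is a design-free e-process for $\{P\}$.

For $w\in\Delta^\circ$ we have $\pi^w=\pi(\cdot\,;\eta,c)$ with $\eta_g=\log(w_g/z_g)$. By continuity, the denominator of (\ref{eq:pp}) is at least $\prod_i\pi^w_{G_i}(V_i)$ for every $w\in\Delta$. So, when $\Pi$ is a point mass at $r$, $S_\Pi^{(t)}\le\inf_wE_w^{(t)}$ and hence $\Ex_P[S_\Pi^{(\tau)}]\le1$. For general $\Pi$, integrate this inequality.

\emph{Part 2: proof of (b).} Let $\theta\in\reals^{d+1}$ consist of the intercept and the slope. Put $F(\theta)=\sum_i\log\pi_{g_i}(V_i;\theta)$, $f=\Ex_Q[F]$ and $v=n/N$. Since $Q$ is in the model, there is a $\theta^*$ with $\pi_g(\cdot\,;\theta^*)=v_gq_g/\bar q_v$.

The distributions $Q_1,Q_2$ are equivalent and not concentrated on a hyperplane. Hence $f(\theta)/N\to-\infty$ as $|\theta|\to\infty$, uniformly in $v_1,v_2\ge\epsilon$. So $f$ has a maximizer $\theta^\circ$ over the null parameters, and $\theta^*,\theta^\circ$ lie in a compact set that does not depend on the design.

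The score equation for the intercept reads $\Ex_{\bar Q_v}[\pi_g(\cdot\,;\theta^\circ)]=v_g$. Thus the densities $p_g=\bar q_v\,\pi_g(\cdot\,;\theta^\circ)/v_g$ define an element of the null. As in the proof of Proposition~\ref{prop:gro}(ii),
\begin{equation}\label{eq:groupper}
\gro(n)\le\sum_gn_gD(Q_g\|P_g)=f(\theta^*)-f(\theta^\circ).
\end{equation}

For the numerator of (\ref{eq:pp}), restrict the integral to the ball of radius $N^{-1/2}$ around $\theta^*$, on which the prior density is bounded below. The Hessian of $F$ has norm $O(N)$, and the linear term of $F$ averages to zero over the ball. By Jensen's inequality, the logarithm of the numerator is at least $F(\theta^*)-\frac{d+1}2\log N-C$.

For the denominator, let $\nabla$ be the gradient of $F$ at $\theta^\circ$ along the null. It is a sum of bounded independent vectors and has mean zero. For a sufficiently small $c>0$, Hoeffding's inequality shows that both of the following hold outside an event of exponentially small probability:
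\begin{itemize}
\item the empirical second-moment matrix of the vectors $(1,V_i)$ is bounded below, so that $F$ is $cN$-strongly concave on the unit ball around $\theta^\circ$;
\item $|\nabla|<cN/2$.
\end{itemize}
When they hold, concavity places the null maximum inside that ball, and the maximum is at most $F(\theta^\circ)+|\nabla|^2/(2cN)$. On the exceptional event, it exceeds $F(\theta^\circ)$ by at most $-F(\theta^\circ)=O(N)$. Since $\Ex_Q[|\nabla|^2]=O(N)$, the expected logarithm of the denominator is at most $f(\theta^\circ)+C$. Combining the bounds on the numerator and denominator with (\ref{eq:groupper}) proves (b). \qed

\end{document}
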